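# On the Delay Between Tracks of $D$-Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The powers of a $D$-norm on $\mathbb R^d$ form an increasing sequence of norms, its track. We show that the tracks of two $D$-norms stay within a bounded number of steps of each other if and only if the two norms have the same bivariate projections. Otherwise the delay grows at least linearly. The reason is a comparison theorem: a $D$-norm that lies below $\|\cdot\|_{D^n}$ on all coordinate planes lies below $\|\cdot\|_{D^{n+m}}$ on all of $\mathbb R^d$, where $m$ depends only on $\|\cdot\|_D$. No condition on the generators is needed. If the bivariate projections of $\|\cdot\|_D$ belong to a fixed finite set, then $m=O(\log d)$, and in general this order cannot be improved.

## 1. Introduction

A *generator* is a random vector (rv) $\mathbf Z=(Z_1,\dots,Z_d)$ whose components are nonnegative with mean one. It determines the *$D$-norm*
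$$\|\mathbf x\|_D=E\Big(\max_{1\le i\le d}|x_i|Z_i\Big),\qquad \mathbf x\in\mathbb R^d .$$
The functions $\exp(-\|\mathbf x\|_D)$, $\mathbf x\le\mathbf 0$, are the max-stable distribution functions with standard negative exponential margins; see Falk (2019). The pair $(Z_i,Z_j)$ generates the *bivariate projection* $\|\cdot\|_{D_{i,j}}$, the restriction of $\|\cdot\|_D$ to a coordinate plane.

Falk (2015) multiplies $D$-norms by taking the componentwise product of independent generators. He shows that the *track*
$$\|\cdot\|_\infty=:\|\cdot\|_{D^0}\le\|\cdot\|_D\le\|\cdot\|_{D^2}\le\cdots$$
converges to an idempotent $D$-norm. The idempotent $D$-norms are those of the form $\sum_{A}\max_{i\in A}|x_i|$, where $A$ runs through the blocks of a partition of $\{1,\dots,d\}$. The limit of a track records only which components of $\mathbf Z$ coincide.

We ask what the track itself records if a bounded number of steps is ignored. Define the *delay*
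$$\delta_n(D,D'):=\inf\big\{m\ge0:\ \|\cdot\|_{D'^{\,n}}\le\|\cdot\|_{D^{n+m}}\ \text{ and }\ \|\cdot\|_{D^n}\le\|\cdot\|_{D'^{\,n+m}}\big\},$$
where $m$ is an integer and the inequalities are required on all of $\mathbb R^d$. For which pairs of $D$-norms is the delay bounded in $n$?

This happens exactly when the bivariate projections agree. Write $\|\cdot\|_{D'}\le_2\|\cdot\|_D$ if $\|\cdot\|_{D'_{i,j}}\le\|\cdot\|_{D_{i,j}}$ for all $i<j$. We prove that for each $D$-norm $\|\cdot\|_D$ there is an integer $m$ such that
$$\|\cdot\|_{D'}\le_2\|\cdot\|_{D^n}\quad\Longrightarrow\quad\|\cdot\|_{D'}\le\|\cdot\|_{D^{n+m}}\tag{1}$$
for all $n\ge 0$ and all $D$-norms $\|\cdot\|_{D'}$.

**Remark 1.1.** The pointwise order of $D$-norms is the lower orthant order of the corresponding max-stable distributions. Within the Hüsler–Reiss family, whose generators are lognormal, it is decided by the bivariate projections; see Corradini and Strokorb (2024, Theorem 4.7). This is a Gaussian comparison of Slepian type. By (1), a comparison of this type holds along the track of any $D$-norm, at the price of a bounded number of additional factors.

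**Remark 1.2.** Consider the probability measures $Q_k(d\mathbf z):=z_k\,P(\mathbf Z\in d\mathbf z)$, $1\le k\le d$. For $\mathbf x\ge\mathbf 0$, the number $\|\mathbf x\|_1-\|\mathbf x\|_{D^n}$ is the Bayes error for identifying one of $Q_1,\dots,Q_d$ from $n$ independent observations, with prior weights $\mathbf x$. The relation $\le_2$ is the Blackwell order on each pair of hypotheses (Torgersen, 1991). Thus (1) says that pairwise superiority becomes superiority in $d$-ary classification, for all priors at once, after $m$ further observations.

For a *fixed* positive prior, the error exponent is that of the worst pair (Salikhov, 1973; Leang and Johnson, 1997). More precisely, the error lies between $2/d$ times the sum of the pairwise errors and that sum. The lower bound follows from the inequality of Hunter (1976). For upper bounds and asymptotics see Sason and Verdú (2018) and Cheng and Liu (2026). Such estimates do not give (1), because the ratios $x_i/x_j$ may grow arbitrarily fast with $n$. A bounded number of observations then need not reduce the error by any fixed factor.

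Comparisons that are uniform in the prior are known for the Blackwell order in large samples. See Mu et al. (2021) for $d=2$, and Farooq et al. (2024) and Haapasalo (2026) for general $d$. Their sufficient conditions require strict inequalities between Rényi divergences, together with boundedness or support assumptions. They do not apply when the bivariate projections agree. In fact the analogue of (1) for the Blackwell order is false; see Remark 5.2.

In Section 2 we bound a $D$-norm by an expression in its bivariate projections. Section 3 studies how the products of generators change their order along a track. The implication (1) and the characterization of bounded delay are established in Section 4. Section 5 contains examples that show the limits of these results, and an application to copulas.

## 2. Bounds from Bivariate Projections

Throughout, $d\ge2$, products of vectors are taken componentwise, and $E(X;B):=E(X1_B)$. For $a,b\ge0$ we have
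$$E(\min(aZ_i,bZ_j))=a+b-\|(a,b)\|_{D_{i,j}}.\tag{2}$$
The elementary identity $a^{1-s}b^s=s(1-s)\int_0^\infty\min(a,\lambda b)\lambda^{-s-1}\,d\lambda$ therefore gives, for $0<s<1$,
$$E\big(Z_i^{1-s}Z_j^s\big)=s(1-s)\int_0^\infty\big(1+\lambda-\|(1,\lambda)\|_{D_{i,j}}\big)\lambda^{-s-1}\,d\lambda.\tag{3}$$
This is the classical Hellinger transform. In particular, $E\sqrt{Z_iZ_j}$ depends only on the bivariate projection. It is less than one unless $Z_i=Z_j$ a.s., that is, unless $\|\cdot\|_{D_{i,j}}=\|\cdot\|_\infty$.

Let $R\subset\{1,\dots,d\}$ and $\mathbf y\ge\mathbf 0$. Put $\tilde y_i:=y_i/d$ for $i\in R$ and $\tilde y_i:=y_i$ otherwise. Define
$$b_R(\mathbf y):=\sum_{\{i,l\}\cap R\ne\emptyset}\min(\tilde y_i,\tilde y_l),$$
where the sum is over sets with two elements. The following bound is in the spirit of Hunter (1976). It uses rescaled coordinates in place of a spanning tree.

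**Lemma 2.1.** *If $\mathbf Z$ generates $\|\cdot\|_D$ and $\|\cdot\|_{D'}\le_2\|\cdot\|_D$, then for every $R$*
$$\|\mathbf x\|_{D'}\le\|\mathbf x\|_1-E(b_R(\mathbf x\mathbf Z)),\qquad \mathbf x\ge\mathbf 0 .$$

*Proof.* Let $y_T$ be a largest component of $\mathbf y$. Assign each pair in the sum to one of its elements other than $T$, choosing an element of $R\setminus\{T\}$ whenever possible. An index $l\in R\setminus\{T\}$ receives fewer than $d$ terms, each at most $y_l/d$. An index $j\notin R$, $j\neq T$, can receive only the term of $\{j,T\}$, which is at most $y_j$. Hence $b_R(\mathbf y)\le\|\mathbf y\|_1-\|\mathbf y\|_\infty$.

If $\mathbf Z'$ generates $\|\cdot\|_{D'}$, this gives $\|\mathbf x\|_{D'}\le\|\mathbf x\|_1-E(b_R(\mathbf x\mathbf Z'))$. By (2), $E(b_R(\mathbf x\mathbf Z'))\ge E(b_R(\mathbf x\mathbf Z))$. ∎

The next lemma gives a bound in the opposite direction.

**Lemma 2.2.** *Suppose that $E\sqrt{Z_iZ_j}\le\rho$ for all $i\ne j$. If $y_T$ is a largest component of $\mathbf y\ge\mathbf 0$ and $q\in\mathbb N$, then*
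$$\|\mathbf y\|_1-\|\mathbf y\|_{D^q}\le\sum_{j\ne T}\min(y_j,\,d\rho^qy_T).$$

*Proof.* Let $\mathbf W$ be a product of $q$ independent copies of $\mathbf Z$. Then
$$E(\min(y_iW_i,y_jW_j))\le\rho^q\sqrt{y_iy_j},\qquad i\ne j.\tag{4}$$
Put $J:=\{T\}\cup\{j:y_j>d\rho^qy_T\}$. The maximum of finitely many nonnegative numbers is at least their sum minus the sum of their pairwise minima. As $J$ contains at most $d(|J|-1)$ pairs, we obtain
$$\|\mathbf y\|_{D^q}\ge\sum_{j\in J}y_j-(|J|-1)\,d\rho^qy_T,$$
which is the assertion. ∎

## 3. Changes of Order Along a Track

Let $\mathbf Z^{(1)},\mathbf Z^{(2)},\dots$ be independent copies of $\mathbf Z$, and let $\mathcal F_t$ be the $\sigma$-field generated by the first $t$ of them. For $\mathbf x\in(0,\infty)^d$ put
$$\mathbf Y(t):=\mathbf x\,\mathbf Z^{(1)}\cdots\mathbf Z^{(t)},\qquad w_{il}(t):=E\big(\min(Y_i(t),Y_l(t))\big).$$
Then $\mathbf Y(t)$ is a martingale, and $w_{il}(t)$ is nonincreasing in $t$.

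Denote by $P_k$ the law under which the $\mathbf Z^{(u)}$ are independent with the distribution $Q_k$ of Remark 1.2. Thus
$$E(Y_k(t);B)=x_kP_k(B),\qquad B\in\mathcal F_t.$$
For a Borel set $A\subset[0,\infty)^d$, let $\nu_t(A)$ be the relative frequency of $A$ among $\mathbf Z^{(1)},\dots,\mathbf Z^{(t)}$. We repeatedly use Hoeffding's inequality: a relative frequency from $t$ independent trials deviates from its mean by $\eta$ or more with probability at most $2e^{-2\eta^2t}$.

The first lemma shows that changes in the order of two components are controlled by the decrease of $w_{il}$.

**Lemma 3.1.** *Let $i\neq l$ and $V:=Y_i-Y_l$.*

(a) *For $r\le t$ we have $E(V(t)^+;V(r)\le0)\le w_{il}(r)-w_{il}(t)$.*

(b) *If $E\sqrt{Z_iZ_l}\le\rho<1$, then*
$$E\big(Y_i(t);\,V(t-1)\le0\le V(t)\big)\le\frac{w_{il}(t-1)-w_{il}(t+1)}{1-\rho}.$$

*Proof.* We have $w_{il}(t)=x_i-E(V(t)^+)$ and
$$E(V(r)^+)=E(V(t);V(r)>0)\le E(V(t)^+;V(r)>0).$$
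This proves (a). On $\{V(t)\ge0\}$, inequality (4) gives
$$E(V(t+1)^+\mid\mathcal F_t)\ge Y_i(t)-\rho\sqrt{Y_i(t)Y_l(t)}\ge(1-\rho)Y_i(t).$$
Part (b) now follows from (a), applied to the times $t-1$ and $t+1$. ∎

The second lemma concerns symmetric events that are rarely affected by the last factor.

**Lemma 3.2.** *Let $t\ge2$, and let $B\in\mathcal F_t$ be invariant under permutations of $\mathbf Z^{(1)},\dots,\mathbf Z^{(t)}$. Let $B'\in\mathcal F_{t-1}$ and put $\kappa:=P_k(B\triangle B')$. Then*

(a) $P_k(B)P_k(B^c)\le t\kappa$;

(b) *for every Borel set $A$ and every $\eta>0$,*
$$P_k\big(B\cap\{|\nu_t(A)-Q_k(A)|\ge\eta\}\big)\le\eta^{-2}\big(\kappa+P_k(B)/t\big).$$

*Proof.* All moments are taken under $P_k$. The Efron–Stein inequality bounds the variance of a function of independent variables by the sum of its expected conditional variances given all variables but one. By symmetry,
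$$\operatorname{Var}(1_B)\le t\,E\big(\operatorname{Var}(1_B\mid\mathcal F_{t-1})\big)\le t\,E\big((1_B-1_{B'})^2\big),$$
which is (a).

Put $\zeta_u:=1_A(\mathbf Z^{(u)})-Q_k(A)\in[-1,1]$. As $E(1_{B'}\zeta_1\zeta_t)=0$, we have $|E(1_B\zeta_1\zeta_t)|\le\kappa$. By symmetry the same bound holds for any two distinct indices. Expanding the square gives
$$E\Big(1_B\Big(\frac1t\sum_{u\le t}\zeta_u\Big)^2\Big)\le\kappa+\frac{P_k(B)}t,$$
and (b) follows from Markov's inequality. ∎

The third lemma states that, once $w_{jl}$ is exponentially small, it decreases geometrically, uniformly in $\mathbf x$. The estimate (7) in its proof adapts the tilting argument of Shannon, Gallager and Berlekamp (1967).

**Lemma 3.3.** *Let $\|\cdot\|_{D_{j,l}}\ne\|\cdot\|_\infty$ and $c>0$. There are $\theta\in(0,1)$ and $t_0\in\mathbb N$, depending only on $c$ and this projection, such that for all $\mathbf x\in(0,\infty)^d$ and $t\ge t_0$*
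$$w_{jl}(t)\le e^{-ct}\min(x_j,x_l)\quad\Longrightarrow\quad w_{jl}(t+1)\le\theta\,w_{jl}(t-1).$$

*Proof.* By (2), the statement involves only the projection, so we may fix any generator of it. Assume the inequality on the left. Put
$$w:=w_{jl}(t),\qquad \Delta:=w_{jl}(t-1)-w_{jl}(t+1),\qquad B:=\{Y_l(t)\ge Y_j(t)\}.$$
We will show that
$$x_jP_j(B)\le w/4+C_1\Delta,\qquad t\ge t_0,\tag{5}$$
with $C_1>0$ and $t_0$ independent of $\mathbf x$. Adding the same inequality with $j$ and $l$ exchanged gives $w\le w/2+2C_1\Delta$. Hence $w_{jl}(t+1)\le w\le4C_1\Delta$, which is the assertion with $\theta=4C_1/(1+4C_1)$.

Note that $x_jP_j(B)\le w<x_j$. If $z_l/z_j$ is $Q_j$-a.s. constant, then $P_j(B)\in\{0,1\}$, so $P_j(B)=0$ and (5) holds. We exclude this case from now on.

The set $S:=\{\mathbf z:z_j>0,z_l>0\}$ then has positive $Q_j$-measure. On $S$ put $U:=\log(z_l/z_j)$, and for $s\in[0,1]$ define
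$$\varphi(s):=\int_Se^{sU}\,dQ_j,\qquad dQ^s:=\frac{1_Se^{sU}}{\varphi(s)}\,dQ_j=\frac{1_Se^{-(1-s)U}}{\varphi(s)}\,dQ_l .$$
By dominated convergence, $\varphi$ is continuous and positive, and $s\mapsto Q^s$ is continuous in total variation. Moreover, $Q^s=Q_j$ is possible only if $s=0$ and $\varphi(0)=1$. By compactness there is, therefore, an $\eta>0$ with the following property: whenever $\varphi(s)\le e^{-c/2}$, some Borel set $A$ satisfies $|Q^s(A)-Q_j(A)|\ge2\eta$.

Let $P^s$ and $E^s$ refer to independent factors with distribution $Q^s$. Put $L:=\log(Y_l(t)/Y_j(t))$ and $\chi_s:=x_j^{1-s}x_l^s\varphi(s)^t$. For $G\in\mathcal F_t$ we have
$$E\big(\min(Y_j(t),Y_l(t));G\big)=\chi_s\,E^s\big(e^{-sL^+-(1-s)L^-};G\big).\tag{6}$$
We claim that, with $K:=2/\min\varphi$, some $s\in[0,1]$ satisfies
$$\chi_s\le4e^{3\sqrt{Kt}}\,w.\tag{7}$$
If $P^0(L\ge0)\ge1/2$, this follows from (6) with $s=0$. If $P^1(L\ge0)\le1/2$, it follows with $s=1$.

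In the remaining case choose $s$ with $P^s(L\ge0)=1/2$, and put $\sigma:=\min(s,1-s)$. We have $v^2e^v\le1$ for $v\le0$ and $v^2e^v\le e^{2v}$ for $v\ge0$. If $s\le1/2$, this yields
$$\int(sU)^2\,dQ^s\le\frac1{\varphi(s)}\int_S(1+e^U)\,dQ_j\le K.$$
If $s>1/2$, the second representation of $Q^s$ gives the same bound for $(1-s)U$. Under $P^s$, therefore, $\sigma L$ has variance at most $Kt$ and median $0$. Its mean is at most $\sqrt{Kt}$ in absolute value, and Chebyshev's inequality gives $P^s(|\sigma L|>3\sqrt{Kt})\le1/4$. Consequently each of the events
$$\{0\le\sigma L\le3\sqrt{Kt}\},\qquad\{-3\sqrt{Kt}\le\sigma L<0\}$$
has probability at least $1/4$. Inserting the first into (6) if $s\le1/2$, and the second otherwise, proves (7).

For large $t$, (7) implies
$$\varphi(s)^t\le\frac{\chi_s}{\min(x_j,x_l)}\le4e^{3\sqrt{Kt}-ct}\le e^{-ct/2}.$$
Choose $A$ for this $s$ as above. By (6), (7) and Hoeffding's inequality under $P^s$,
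$$x_jP_j\big(B\cap\{|\nu_t(A)-Q_j(A)|<\eta\}\big)\le2\chi_se^{-2\eta^2t}\le8e^{3\sqrt{Kt}-2\eta^2t}\,w.$$

Finally, put $B':=\{Y_l(t-1)\ge Y_j(t-1)\}$ and $\rho:=E\sqrt{Z_jZ_l}$. Lemma 3.1(b), applied to both orderings of $j$ and $l$, gives $x_jP_j(B\triangle B')\le2\Delta/(1-\rho)$. By Lemma 3.2(b),
$$x_jP_j\big(B\cap\{|\nu_t(A)-Q_j(A)|\ge\eta\}\big)\le\eta^{-2}\Big(\frac{2\Delta}{1-\rho}+\frac wt\Big).$$
Adding the last two bounds gives (5) for large $t$. ∎

## 4. Comparison of Tracks

The next proposition is the main step. It shows that, for a suitable set $R$, the track overtakes the bound of Lemma 2.1 after $O(\log d)$ steps.

**Proposition 4.1.** *Let $\mathcal P$ be a finite set of bivariate $D$-norms that does not contain $\|\cdot\|_\infty$. There is a constant $C_0=C_0(\mathcal P)$, and for each $d\ge2$ there are positive integers $n_0,m_0\le C_0\log d$, with the following property. If all bivariate projections of the $D$-norm $\|\cdot\|_D$ on $\mathbb R^d$ belong to $\mathcal P$, then for each $n\ge n_0$ and $\mathbf x\in(0,\infty)^d$ there is a set $R$ with*
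$$\|\mathbf x\|_1-E\big(b_R(\mathbf Y(n))\big)\le\|\mathbf x\|_{D^{n+m_0}}.$$

*Proof.* By (3) we can choose $\rho\in[1/2,1)$, depending only on $\mathcal P$, such that $E\sqrt{Z_iZ_j}\le\rho$ for $i\ne j$. Put $\eta:=(1-\rho)/4$. Let $\theta$ and $t_0$ satisfy Lemma 3.3 with $c=\eta^2/2$ for all members of $\mathcal P$. Let $q$ be the smallest even integer such that
$$q\ge\eta^{-2},\qquad10\,d^4\eta^{-3}e^{-2\eta^2q}\le1,\qquad\theta^{q/2}\le\frac1{2d+1}.\tag{8}$$
Then $n_0:=\max(t_0,\lceil q/\eta\rceil)$ and $m_0:=2q+1$ are at most $C_0\log d$ for a suitable $C_0(\mathcal P)$.

Fix $n\ge n_0$ and $\mathbf x$, and put
$$r:=n+1,\qquad t:=r+q,\qquad\varepsilon:=d\rho^q.$$
Our choices ensure that
$$q/t\le\eta,\qquad t\le2r,\qquad d^2e^{-\eta^2r}\le1/2,\qquad\varepsilon\le de^{-2\eta^2q}\le1/d.$$
Define
$$R:=\big\{k:\ w_{ik}(r)\le e^{-\eta^2r}x_k\ \text{ for all }i\ne k\big\}.$$
By (4) we always have $w_{ik}(r)\le e^{-\eta^2r}\max(x_i,x_k)$. Hence
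$$k\notin R\quad\Longrightarrow\quad w_{ik}(r)>e^{-\eta^2r}x_k\ \text{ for some } i \text{ with } x_i>x_k.\tag{9}$$
In particular, $R$ is not empty. Put
$$\Gamma:=E\big(b_R(\mathbf Y(n))\big)-E\big(b_R(\mathbf Y(t))\big).$$
This is a sum of nonnegative decrements, one for each pair that meets $R$. Lemma 3.1 applies to these decrements, with $\tilde{\mathbf x}$ and $\tilde{\mathbf Y}$ in place of $\mathbf x$ and $\mathbf Y$.

Let $M:=\|\mathbf Y(t)\|_\infty$, let $T$ be the smallest index with $Y_T(t)=M$, and put $X_j:=\min(Y_j(t),\varepsilon M)$. Since $n+m_0=t+q$, conditioning on $\mathcal F_t$ and Lemma 2.2 give
$$\|\mathbf x\|_1-\|\mathbf x\|_{D^{n+m_0}}\le E\Big(\sum_{j\ne T}X_j\Big).$$
If $T\in R$ and $j\notin R$, then $X_j\le\min(Y_j(t),Y_T(t)/d)$, which is a term of $b_R(\mathbf Y(t))$. If $T\in R$ and $j\in R$, then $X_j\le\min(Y_j(t),Y_T(t))$. Therefore
$$\|\mathbf x\|_1-\|\mathbf x\|_{D^{n+m_0}}\le E\big(b_R(\mathbf Y(t))\big)+\sum_{\{j,l\}\subset R}w_{jl}(t)+E\Big(\sum_{j\ne T}X_j;\,T\notin R\Big).\tag{10}$$
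It suffices to show that each of the last two terms is at most $\Gamma/2$.

*Step 1: pairs in $R$.* For distinct $j,l\in R$ and $r\le u\le t$ we have
$$w_{jl}(u)\le w_{jl}(r)\le e^{-\eta^2u/2}\min(x_j,x_l).$$
Applying Lemma 3.3 at $u=r+1,r+3,\dots,t-1$ gives $w_{jl}(t)\le\theta^{q/2}w_{jl}(r)\le w_{jl}(n)/(2d+1)$. Thus
$$w_{jl}(t)\le\frac{w_{jl}(n)-w_{jl}(t)}{2d},$$
which is half the contribution of $\{j,l\}$ to $\Gamma$. So the second term in (10) is at most $\Gamma/2$. The third term vanishes if $R=\{1,\dots,d\}$, and we now assume that this is not the case.

*Step 2: atypical frequencies.* Put
$$B_u:=\Big\{\max_{i\notin R}\tilde Y_i(u)>\max_{l\in R}\tilde Y_l(u)\Big\},\qquad B:=B_r,\qquad\gamma:=\frac{2d\,\Gamma}{1-\rho}=\frac{d\,\Gamma}{2\eta}.$$
We claim that for every $k$ and every Borel set $A$
$$x_kP_k\big(B\cap\{|\nu_r(A)-Q_k(A)|\ge\eta\}\big)\le3\gamma/\eta^2.\tag{11}$$

On $B\triangle B_{r-1}$ there are indices $i,l$, exactly one of them in $R$, such that $\tilde Y_i(r-1)\le\tilde Y_l(r-1)$ and $\tilde Y_i(r)=\|\tilde{\mathbf Y}(r)\|_\infty\ge Y_k(r)/d$. Summing Lemma 3.1(b) over these ordered pairs yields
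$$x_kP_k(B\triangle B_{r-1})\le\gamma,\qquad1\le k\le d.$$
By Lemma 3.2(a),
$$x_k\min\big(P_k(B),P_k(B^c)\big)\le2r\gamma,\qquad1\le k\le d.\tag{12}$$
If $P_k(B)\le1/2$, then (11) follows from Lemma 3.2(b) and (12).

It remains to treat the indices $k$ with $P_k(B)>1/2$. Among them choose $k^*$ with $x_{k^*}$ maximal. For $l\in R$ we have $Y_l(r)\le d\sum_{i\notin R}\min(Y_i(r),Y_l(r))$ on $B$, so that $P_l(B)\le d^2e^{-\eta^2r}\le1/2$. Hence $k^*\notin R$.

Let $i$ be the index that (9) provides for $k^*$. As $x_i>x_{k^*}$, we have $P_i(B)\le1/2$. Now (12) gives
$$e^{-\eta^2r}x_{k^*}<w_{ik^*}(r)\le x_iP_i(B)+x_{k^*}P_{k^*}(B^c)\le4r\gamma.$$
By Hoeffding's inequality, the left side of (11) is therefore at most
$$2x_{k^*}e^{-2\eta^2r}\le8\gamma re^{-\eta^2r}\le\frac{8\gamma}{e\,\eta^2}\le\frac{3\gamma}{\eta^2}$$
for all remaining $k$. This proves (11).

*Step 3: the event $T\notin R$.* On $B^c\cap\{T\notin R\}$ there is an $l\in R$ with $\tilde Y_T(r)\le\tilde Y_l(r)$, whereas $\tilde Y_T(t)-\tilde Y_l(t)\ge M-M/d\ge M/2$. Summing Lemma 3.1(a) over the possible values of $(T,l)$ gives
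$$E\big(M;\,B^c\cap\{T\notin R\}\big)\le2\Gamma.\tag{13}$$

Let $\mathcal A$ consist of the sets $A_{jk}:=\{\mathbf z:z_k>z_j\}$, $j<k$. They satisfy
$$Q_k(A_{jk})-Q_j(A_{jk})=1-E(\min(Z_j,Z_k))\ge1-\rho=4\eta.$$
So at most one index $k$ has $|\nu_t(A)-Q_k(A)|<2\eta$ for all $A\in\mathcal A$. Put
$$G_{k,A}:=\{T\notin R\}\cap\{|\nu_t(A)-Q_k(A)|\ge2\eta\}.$$
Since $X_T$ is the largest of the $X_k$, the sum $\sum_{j\neq T}X_j$ is at most the sum of any $d-1$ of them. It follows that
$$E\Big(\sum_{j\ne T}X_j;\,T\notin R\Big)\le\sum_{k=1}^d\sum_{A\in\mathcal A}E(X_k;G_{k,A}).\tag{14}$$

Fix $k$ and $A$, and let $\nu'$ be the relative frequency of $A$ among the last $q$ factors $\mathbf Z^{(r+1)},\dots,\mathbf Z^{(t)}$. The variable $X_k1_{G_{k,A}}$ is a symmetric function of all $t$ factors. After a uniform random permutation of these factors, $\nu'$ is the mean of a sample drawn without replacement. Its conditional expectation is $\nu_t(A)$, and its conditional variance is at most $1/(4q)$. By (8) and Chebyshev's inequality, it lies within $\eta$ of $\nu_t(A)$ with conditional probability at least $1/2$. Hence
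$$E(X_k;G_{k,A})\le2E\big(X_k;\,G_{k,A}\cap\{|\nu'-Q_k(A)|\ge\eta\}\big).$$

We split the last expectation according to $B$. On $B^c$ we use $X_k\le\varepsilon M$ and (13). On $B$ we use $X_k\le Y_k(t)$ and pass to $P_k$, under which $\nu'$ is independent of $\mathcal F_r$. Since $|\nu_r(A)-\nu_t(A)|\le q/t\le\eta$, the event $G_{k,A}$ implies $|\nu_r(A)-Q_k(A)|\ge\eta$. Thus (11) and Hoeffding's inequality for $\nu'$ apply, and we obtain
$$E(X_k;G_{k,A})\le4\varepsilon\Gamma+2\cdot\frac{3\gamma}{\eta^2}\cdot2e^{-2\eta^2q}\le10\,d\,\eta^{-3}e^{-2\eta^2q}\,\Gamma.$$
The sum in (14) has at most $d^3/2$ terms, so by (8) it is at most $\Gamma/2$. ∎

We can now establish the comparison theorem. It covers every $D$-norm, since $\mathcal P$ may be taken to be the set of its bivariate projections.

**Theorem 4.2.** *For each finite set $\mathcal P$ of bivariate $D$-norms there is a constant $C=C(\mathcal P)$ with the following property. Let $d\ge2$, and let $\|\cdot\|_D$ be a $D$-norm on $\mathbb R^d$ whose bivariate projections belong to $\mathcal P$. Then, for all integers $n\ge0$ and $m\ge C\log d$ and every $D$-norm $\|\cdot\|_{D'}$ on $\mathbb R^d$,*
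$$\|\cdot\|_{D'}\le_2\|\cdot\|_{D^n}\quad\Longrightarrow\quad\|\cdot\|_{D'}\le\|\cdot\|_{D^{n+m}}.$$

*Proof.* Suppose first that no bivariate projection of $\|\cdot\|_D$ is the sup-norm. Apply Proposition 4.1 to $\mathcal P\setminus\{\|\cdot\|_\infty\}$. As the track is increasing, $\|\cdot\|_{D'}\le_2\|\cdot\|_{D^{n+n_0}}$. Lemma 2.1 and Proposition 4.1 give
$$\|\mathbf x\|_{D'}\le\|\mathbf x\|_{D^{n+n_0+m_0}},\qquad\mathbf x\in(0,\infty)^d.$$
This extends to $\mathbb R^d$ by continuity and invariance under changes of sign. Thus $C=2C_0$ is sufficient.

In general, call $i$ and $j$ equivalent if $Z_i=Z_j$ a.s. For such a pair the hypothesis forces $\|\cdot\|_{D'_{i,j}}=\|\cdot\|_\infty$. So the corresponding components of a generator of $\|\cdot\|_{D'}$ coincide as well. Choose one representative from each class. Each norm in the assertion equals its projection onto the representatives, evaluated at the maxima of $|x_i|$ over the classes. If there is only one class, all these norms are the sup-norm. Otherwise the first part applies, in a dimension at most $d$. ∎

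The next result answers the question from the Introduction.

**Theorem 4.3.** *Let $\|\cdot\|_D$ and $\|\cdot\|_{D'}$ be arbitrary $D$-norms on $\mathbb R^d$.*

(i) *If $\|\cdot\|_{D_{i,j}}=\|\cdot\|_{D'_{i,j}}$ for all $i<j$, then $\sup_n\delta_n(D,D')<\infty$.*

(ii) *Otherwise there is a $c>0$ such that $\delta_n(D,D')\ge cn$ for all $n\in\mathbb N$.*

*Proof.* The bivariate projections of a power are the powers of the bivariate projections. So (i) follows from two applications of Theorem 4.2.

Suppose that the projections differ for some $i<j$. Denote by $h(s)$ and $h'(s)$ their transforms (3). By the uniqueness theorem for Mellin transforms, there is an $s\in(0,1)$ with, say, $0\le h'(s)<h(s)\le1$. The transform is multiplicative, and by (3) it reverses the order of norms. Hence $\|\cdot\|_{D'^{\,n}}\le\|\cdot\|_{D^{n+m}}$ implies $h'(s)^n\ge h(s)^{n+m}$. This is impossible if $h'(s)=0$ or $h(s)=1$. In all other cases it forces
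$$m\ge n\,\frac{\log(h(s)/h'(s))}{\log(1/h(s))},$$
which proves (ii). ∎

## 5. The Size of the Delay

Our examples are mixtures of idempotent $D$-norms. A random partition $\Pi$ of $\{1,\dots,d\}$ defines the $D$-norm
$$E\Big(\sum_{A\in\Pi}\max_{i\in A}|x_i|\Big).$$
It is generated by $|\Pi|$ times the indicator vector of a uniformly chosen block. The product of two such norms corresponds to the common refinement of two independent partitions.

**Example 5.1.** The order $\log d$ in Theorem 4.2 cannot be improved in general, even if $\mathcal P$ has one element and only large $n$ are considered.

Fix $p\in(0,1)$. For $\|\cdot\|_D$, let the indices join one common block independently with probability $\sqrt p$, the others being singletons. For $\|\cdot\|_{D'}$, take a single block with probability $p$, and $d$ singletons otherwise. All bivariate projections of both norms equal $|x|+|y|-p\min(|x|,|y|)$. Taking the $n$-th power replaces $p$ by $p^n$.

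Let $N$ be binomial with parameters $d$ and $p^{n/2}$. Then
$$d-\|\mathbf 1\|_{D'^{\,n}}=(d-1)p^n,\qquad d-\|\mathbf 1\|_{D^n}=E\big((N-1)^+\big)\sim\binom d2p^n\quad(n\to\infty).$$
If $\|\cdot\|_{D'^{\,n}}\le\|\cdot\|_{D^{n+m}}$ for infinitely many $n$, it follows that $\binom d2p^m\le d-1$, that is,
$$m\ge\frac{\log(d/2)}{\log(1/p)}.$$
Letting $p\uparrow1$ shows also that, for $d\ge3$, the delay has no bound in terms of $d$ alone.

**Remark 5.2.** The quantity $E(\min_iZ_i)$ can only decrease when the experiment of Remark 1.2 becomes more informative in the Blackwell order. In Example 5.1 it equals $p^{dn/2}$ for $\|\cdot\|_{D^n}$ and $p^{n+m}$ for $\|\cdot\|_{D'^{\,n+m}}$. The second experiment can therefore dominate the first in the Blackwell order only if $m\ge(d/2-1)n$. For that order and $d\ge3$, equal bivariate projections do not imply a bounded delay.

**Example 5.3.** Falk (2015) also considers tracks with different factors. Theorem 4.2 can fail for them, even if only the first factor differs from the rest.

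Let $d=3$, and let $\|\cdot\|_{D^{(1)}}$ correspond to a uniformly chosen partition with two blocks. It has the same bivariate projections as the norm $\|\cdot\|_{D'}$ of Example 5.1 with $p=1/3$. Let $\|\cdot\|_D$ be generated by three independent variables that are uniformly distributed on $[1/2,3/2]$. The track $\|\cdot\|_{D^{(1)}D^k}$, $k\ge0$, converges to $\|\cdot\|_1$.

Let $\mathbf W$ be a product of $k$ independent copies of the generator of $\|\cdot\|_D$, and put $\mathbf x=(3^k,1,1)$. Then $x_1W_1\ge\max(W_2,W_3)$, so that
$$\|\mathbf x\|_{D^{(1)}D^k}=3^k+\frac{2+E(\max(W_2,W_3))}3<3^k+\frac43=\|\mathbf x\|_{D'}.$$
Thus no member of this track dominates $\|\cdot\|_{D'}$.

We conclude with copulas. If the rv $\mathbf U$ follows a copula, then $2\mathbf U$ is a generator. With independent copies $\mathbf U^{(i)}$ of $\mathbf U$, its track is
$$a_n(\mathbf U,\mathbf x):=2^nE\Big(\max_{1\le j\le d}|x_j|\prod_{i=1}^nU_j^{(i)}\Big).$$
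Falk (2015) shows that this converges to $\|\mathbf x\|_1$ if no two components of $\mathbf U$ coincide a.s. If the components are pairwise independent, then all bivariate projections equal one fixed norm, whatever the dimension. Theorem 4.2 therefore locates the whole track.

**Corollary 5.4.** *There is an absolute constant $C$ with the following property. Let $\mathbf U$ follow a copula on $\mathbb R^d$, $d\ge2$, with pairwise independent components, and let $\mathbf V$ follow the independence copula. Then, for all integers $n\ge m\ge C\log d$,*
$$a_{n-m}(\mathbf V,\mathbf x)\le a_n(\mathbf U,\mathbf x)\le a_{n+m}(\mathbf V,\mathbf x),\qquad\mathbf x\in\mathbb R^d.$$
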